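# Compositional Abstractions for Infinite Networks of Switched Systems with Partitioned Outputs: Gain Thresholds and Their Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when local simulation functions guarantee a simulation function for an infinite network of discrete-time systems under arbitrary switching. We keep the local inequalities of Sharifi, Swikir, Noroozi and Zamani, their uniformity conditions, and their $\ell^p$ error bound. Their spectral condition is replaced by $\kappa<1$, where $\kappa$ is the growth rate of an explicit homogeneous operator, assumed bounded. This operator reflects that all output channels of a subsystem share one error bound. Suppose that input channels are combined in the $a$-norm and output channels in the $c$-norm. Then $\kappa<1$ is always sufficient. If $\max\{a,c\}\ge p$ and the output constants are bounded, it is also necessary in the worst case over networks with the given constants. For all $a$ and $c$, we determine exactly when a weighted sum of the local functions works for every such network. In the quadratic Euclidean case, on a homogeneous network of degree $D$, the admissible gain increases by the factor $D^2$. For rational exponents with $\max\{a,c\}<p$, deciding whether the local constants guarantee a simulation function is coNP-hard, already for finite networks.

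## I. Introduction

Formal controller synthesis becomes expensive as the dimension of the plant grows. One remedy is to design the controller for a simpler continuous-space model, called an abstraction. A simulation function then transfers the controller to the concrete system with a bound on the output error [3]. For networks, such functions are assembled from local ones by small-gain or dissipativity arguments [4], [5]. Treating infinitely many subsystems makes the resulting bounds independent of the size of the network.

Sharifi, Swikir, Noroozi and Zamani [1] carried this out for switched systems on $\ell^p$. They collect the local constants in a matrix $\Psi$. If its spectral radius on $\ell^1$ is below one, a weighted sum of the local functions is a simulation function. The condition comes from Kawan et al. [6]. It is kept in the extended version [2], and the same type of condition underlies recent data-driven work [7]. Maximum-type gains, and the associated products along cycles and walks, have been studied for finite networks [8] and on $\ell^\infty$ [9], [10]. Those theorems do not give an $\ell^p$ error bound for an infinite network.

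The spectral condition is described as tight in [2, Remark 11]. However, forming $\Psi$ discards information. The local hypothesis of [1] bounds the error of the *whole* output vector of a subsystem, whereas $\Psi$ lets every neighbor receive that full error at once.

This paper keeps track of how the error is divided among the channels. Let $a$ and $c$ be the exponents of the norms on the input and output channels. Under the uniformity and boundedness assumptions of Section IV, we obtain the following.

- An explicit condition $\kappa<1$ yields a simulation function. If $\max\{a,c\}\ge p$ and the output constants are bounded, no weaker condition on the local constants does.
- A second explicit condition characterizes when weighted sums suffice. It can be strictly stronger than $\kappa<1$. Both conditions follow from that of [1] in the range of exponents covered by the proof in [1].
- For finite networks and fixed rational exponents with $a=c$, deciding whether the constants guarantee a simulation function takes polynomial time if $p\le a$, and is coNP-hard if $p>a$.

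For $\max\{a,c\}<p$ on a general graph, we prove only that $\kappa<1$ is sufficient.

Some ingredients have precedents. For finite networks with $a=c=p$, our comparison system consists of nonnegative matrices with independently chosen columns, as in [11]. For $p=2$, sufficiency in that case can also be obtained by dissipativity [5]. Hardness for general switched linear systems is due to [12]. Our construction combines decay vectors, as in [8], [9], with a factorization in the manner of Lozanovskii [13]. The weights come from a separation argument of the kind used for von Neumann–Gale growth models.

*Notation:* For $t\in(0,\infty]$, $|\cdot|_t$ is the $\ell^t$ norm or quasi-norm, and $\ell^t_+$ is the nonnegative cone. On nonnegative vectors, $|\cdot|_t$ is subadditive for $t\ge1$ and superadditive for $t\le1$. Products, powers, inequalities and positive parts $v_+$ are taken entrywise, with $1/\infty=0$ and $0^0=1$. We write $\mu\cdot v=\sum_i\mu_iv_i$. The $j$-th unit vector is $\mathbf 1_j$, and $\operatorname{spr}$ is the spectral radius on $\ell^1$.

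## II. System Description

Consider the subsystems
$$
\Sigma_i:\quad x_i^+=f_{i,s_i}(x_i,w_i,u_i),\qquad y_i=h_{i,s_i}(x_i),\qquad i\in\mathbb N .
$$
All their signals are finite-dimensional, and the mode $s_i$ switches arbitrarily in a finite set $S_i$. The sets $I_i\subset\mathbb N\setminus\{i\}$ of in-neighbors and $\bar I_i=\{l:i\in I_l\}$ of out-neighbors are finite. Inputs and outputs are partitioned and connected by
$$
w_i=(w_{ij})_{j\in I_i},\qquad y_i=(y_{il})_{l\in\{i\}\cup\bar I_i},\qquad w_{ij}=y_{ji}.
$$
A *walk* of length $n\ge0$ is a sequence $i_0,\dots,i_n$ with $i_{k-1}\in I_{i_k}$ for $1\le k\le n$.

Fix a norm on each channel and exponents $a,c\in[1,\infty]$, and put
$$
|w_i|=\big|(|w_{ij}|)_j\big|_a,\qquad |y_i|=\big|(|y_{il}|)_l\big|_c .
$$
Euclidean norms correspond to $a=c=2$.

The interconnection $\Sigma$ is written as $x^+=f_s(x,u)$, $y=h_s(x)=(y_{ii})_i$, where $s\in S=\prod_iS_i$. For fixed $p,q\in[1,\infty)$, its state space $X$ and input space $U$ are the $\ell^p$- and $\ell^q$-sums of the local spaces. We require $f_s(X\times U)\subset X$. The abstract network $\hat\Sigma$ has the same graph, modes and channel spaces, and its objects carry hats. Everything below also applies to a finite index set.

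## III. Abstractions for Switched Discrete-Time Systems

We use the notion introduced in [1].

**Definition III.1.** Functions $V_s:X\times\hat X\to\mathbb R_+$, $s\in S$, are *simulation functions* from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,b>0$, $\lambda\in(0,1)$ and $\rho\in\mathcal K$ with the following property. For all $s,s',x,\hat x,\hat u$ there is $u\in U$ such that
$$
\alpha|h_s(x)-\hat h_s(\hat x)|_p^b\le V_s(x,\hat x),
$$
$$
V_{s'}\big(f_s(x,u),\hat f_s(\hat x,\hat u)\big)\le(1-\lambda)V_s(x,\hat x)+\rho(|\hat u|_q).
$$

**Proposition III.2** (cf. [1], [2]). Given simulation functions, a switching signal $\sigma$, initial states $x,\hat x$ and a bounded input $\hat u(\cdot)$, some input $u(\cdot)$ achieves
$$
\alpha|y(k)-\hat y(k)|_p^b\le(1-\lambda)^kV_{\sigma(0)}(x,\hat x)+\lambda^{-1}\rho\big(\sup_l|\hat u(l)|_q\big)\quad\text{for all }k.
$$

*Proof.* Iterate the second inequality of the definition and apply the first. ∎

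## IV. Compositional Construction of Abstractions and Simulation Functions

**Assumption IV.1.** There are functions $V_{i,s_i}\ge0$ and constants $\alpha_i,\rho_i,\rho_{\rm ext}>0$, $\lambda_i\in(0,1)$ with the following property. For all $s_i,s_i',x_i,\hat x_i,\hat u_i,\hat w_i$ there is $u_i$ such that, for all $w_i$,
$$
\alpha_i|h_{i,s_i}(x_i)-\hat h_{i,s_i}(\hat x_i)|^p\le V_{i,s_i}(x_i,\hat x_i),\tag{1}
$$
$$
V_{i,s_i'}(x_i^+,\hat x_i^+)\le(1-\lambda_i)V_{i,s_i}(x_i,\hat x_i)+\rho_i|w_i-\hat w_i|^p+\rho_{\rm ext}|\hat u_i|^q.\tag{2}
$$
Moreover, $\sum_iV_{i,s_i}$ is finite on $X\times\hat X$, and in the interconnection the $u_i$ can be chosen to form an element of $U$.

The last sentence is implicit in [1]. Dependence of $u_i$ on $\hat w_i$ is allowed, but our counterexamples do not use it.

**Assumption IV.2.** $\underline\alpha:=\inf_i\alpha_i>0$ and $\underline\lambda:=\inf_i\lambda_i>0$.

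We refer to the graph, the exponents and the constants as the *data*. The data are *composable* if every pair $\Sigma,\hat\Sigma$ that satisfies Assumption IV.1 with these data has simulation functions.

For $j\in I_i$ let $g_{ij}=\rho_i/(\lambda_i\alpha_j)$, and let $g_{ij}=0$ otherwise. The matrix $\Psi$ of [1] has entries $\psi_{ij}=|I_i|\,g_{ij}$. Define
$$
A=\frac ap,\qquad B=\max\Big\{\frac cp,1\Big\},\qquad \frac1r=\max\Big\{\frac1A-\frac1B,0\Big\},\qquad \frac1m=1-\frac1B .
$$
Our gain operator is
$$
\Phi(z)_i=\big|(g_{ij}z_j)_{j\in I_i}\big|_r,\qquad z\in\ell^m_+ .
$$
Write $\|\Phi^n\|=\sup\{|\Phi^n(z)|_m:z\ge0,\ |z|_m\le1\}$.

**Assumption IV.3.** $\|\Phi\|<\infty$.

This holds, for instance, if the degrees and the gains are bounded. By submultiplicativity we may define
$$
\kappa=\lim_n\|\Phi^n\|^{1/n}=\inf_n\|\Phi^n\|^{1/n}.
$$

Let $\Phi_*$ and $\kappa_*$ be the same objects with $a$ replaced by $\min\{a,p\}$. Then $\kappa\le\kappa_*$, with equality if $a\le p$. If $a>p$, the exponent $r$ of $\Phi_*$ equals $m$, so $\|\Phi_*\|=\sup_j|(g_{ij})_i|_m\le\|\Phi\|$. Hence $\Phi_*$ is bounded in either case.

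**Theorem IV.4.** Let the data satisfy Assumptions IV.2 and IV.3.

**(i)** If $\kappa<1$, the data are composable. Specifically, fix $\vartheta\in(\kappa,1)$, put $\|\xi\|_\Lambda=|(\lambda_i^{-1/B}\xi_i)_i|_B$, and define
$$
W(v)=\inf\big\{\|\xi\|_\Lambda:\ z,\xi\ge0,\ v\le z\xi,\ |z|_m\le1,\ \Phi(z)\le\vartheta z\big\}.\tag{3}
$$
Under Assumption IV.1, the functions $V_s=W\big((V_{i,s_i})_i\big)$ are simulation functions with
$$
b=p,\qquad\alpha=\underline\alpha,\qquad\lambda=1-\sqrt\beta,\qquad\rho(t)=K\rho_{\rm ext}t^q .
$$
Here $\beta=1-\underline\lambda(1-\vartheta)$, $\tau=\min\{1,r\}$, and
$$
C=\Big(\sum_{k\ge0}\vartheta^{-k\tau}\|\Phi^k\|^\tau\Big)^{1/\tau},\qquad K=C\underline\lambda^{-1/B}(1-\beta^{\tau/2})^{-1/\tau}.
$$

**(ii)** Let $\sup_i\alpha_i<\infty$. Suppose that $\max\{a,c\}\ge p$, or that for all $i,j$ there is at most one walk from $j$ to $i$. Then the data are composable if and only if $\kappa<1$.

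**(iii)** We have $\kappa_*<1$ if and only if there are weights with $0<\inf_i\mu_i\le\sup_i\mu_i<\infty$ such that $\sum_i\mu_iV_{i,s_i}$ are simulation functions for every pair satisfying Assumption IV.1.

The main special cases are listed below. The last column refers to arbitrary graphs with $\sup_i\alpha_i<\infty$.

| Norms | $r$ | $m$ | The condition $\kappa<1$ is |
|---|---|---|---|
| Euclidean, $p<2$ | $\infty$ | $2/(2-p)$ | necessary and sufficient |
| $a=c=p$ | $\infty$ | $\infty$ | necessary and sufficient |
| Euclidean, $p>2$ | $2/(p-2)$ | $\infty$ | sufficient |
| $a=p$, $c=\infty$ | $1$ | $1$ | necessary and sufficient |

In the last row every channel may carry the full error, and one recovers a linear condition on $\ell^1$, as in [6].

**Remark IV.5.** The proof in [1] uses $|w_i|^p\le|I_i|\sum_j|w_{ij}|^p$, which holds for all degrees exactly when $p\le2a$. In that range the exponents of $\Phi_*$ satisfy $0\le1/r-1/m\le1$, so $\Phi_*(z)_i\le|(\psi_{ij}z_j)_j|_m$. Iterating, and bounding the $m$-norm over walks by their sum, gives $\Phi_*^n(z)_i\le|((\Psi^n)_{ij}z_j)_j|_m$. Therefore $\|\Phi_*^n\|\le\|\Psi^n\|_{\ell^1\to\ell^1}$ and
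$$
\kappa\le\kappa_*\le\operatorname{spr}(\Psi).
$$
Thus the hypotheses of [1] imply Assumption IV.3 and $\kappa_*<1$, and (iii) recovers their weighted sum. If $a=c=p$, all in- and out-degrees equal $D$, and all gains equal $g$, then $\kappa=\kappa_*=g$ while $\operatorname{spr}(\Psi)=D^2g$.

### A. Proof of the main theorem

A *splitting* is a nonnegative array $\theta=(\theta_{ij})_{j\in I_i}$ with $|(\theta_{ij})_i|_{c/p}\le1$ for every $j$. A *relaxed splitting* need only satisfy $|(\theta_{ij})_i|_B\le1$. Every splitting is a relaxed splitting. The converse holds if $c\ge p$, or if each column has at most one nonzero entry.

With $\Lambda=\operatorname{diag}(\lambda_i)$, define the monotone, positively homogeneous maps
$$
(H_\theta v)_i=\big|(g_{ij}\theta_{ij}v_j)_j\big|_A,\qquad T_\theta v=(I-\Lambda)v+\Lambda H_\theta v .
$$
For a pair satisfying Assumption IV.1, put $v_i=V_{i,s_i}(x_i,\hat x_i)$ and $\theta_{ij}=\alpha_j|y_{ji}-\hat y_{ji}|^p/v_j$, with $\theta_{ij}=0$ if $v_j=0$. By (1), $\theta$ is a splitting and $\underline\alpha|y-\hat y|_p^p\le|v|_1$. Inequality (2) becomes
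$$
v^+\le T_\theta v+d,\qquad d\ge0,\quad|d|_1=\rho_{\rm ext}|\hat u|_q^q .\tag{4}
$$

We have $1/A\le1/r+1/B$. So Hölder's inequality gives, for every relaxed splitting,
$$
H_\theta(z\xi)\le\Phi(z)\,\xi',\qquad \xi_i':=|(\theta_{ij}\xi_j)_j|_B,\qquad|\xi'|_B\le|\xi|_B .\tag{5}
$$
Taking $z=v^{1/m}$ and $\xi=v^{1/B}$ yields
$$
|H_\theta v|_1\le\|\Phi\|\,|v|_1.\tag{6}
$$

*Proof of (i).* The function $W$ is monotone and positively homogeneous. Let $\oplus$ denote the entrywise $\ell^r$-sum, $(\bigoplus_kz^k)_i=|(z_i^k)_k|_r$. Then
$$
\Phi\Big(\bigoplus_kz^k\Big)=\bigoplus_k\Phi(z^k),\qquad\Big|\bigoplus_kz^k\Big|_m^\tau\le\sum_k|z^k|_m^\tau .\tag{7}
$$
The inequality follows from $|\cdot|_r\le|\cdot|_\tau$ and the triangle inequality in $\ell^{m/\tau}$.

*Bounds on $W$.* If $(z,\xi)$ is feasible in (3), then $|v|_1\le|z|_m|\xi|_B\le\|\xi\|_\Lambda$. Conversely, let $|v|_1=1$ and $z=\bigoplus_{k\ge0}\vartheta^{-k}\Phi^k(v^{1/m})$. By (7), $z\ge v^{1/m}$, $\Phi(z)\le\vartheta z$ and $|z|_m\le C$. So $(z/C,\,Cv^{1/B})$ is feasible. Hence, on $\ell^1_+$,
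$$
|v|_1\le W(v)\le C\underline\lambda^{-1/B}|v|_1 .\tag{8}
$$

*Decay.* Let $(z,\xi)$ be feasible for $v$, and let $\theta$ be a relaxed splitting. By (5), $T_\theta v\le z\xi^+$, where $\xi_i^+=(1-\lambda_i)\xi_i+\lambda_i\vartheta\xi_i'$. The two coefficients sum to at most $\beta$. For $B<\infty$, Jensen's inequality and $|\xi'|_B\le|\xi|_B$ give
$$
\sum_i\frac{(\xi_i^+)^B}{\lambda_i}\le\beta^{B-1}\sum_i\Big(\frac{1-\lambda_i}{\lambda_i}+\vartheta\Big)\xi_i^B\le\beta^B\sum_i\frac{\xi_i^B}{\lambda_i}.\tag{9}
$$
For $B=\infty$ we have directly $|\xi^+|_\infty\le\beta|\xi|_\infty$. Thus $W(T_\theta v)\le\beta W(v)$.

*Inputs.* Let $(z,\xi)$ and $(\tilde z,\tilde\xi)$ be feasible for $v$ and $d$, and let $t,\tilde t>0$ satisfy $t^\tau+\tilde t^\tau=1$. By (7), the pair $(tz\oplus\tilde t\tilde z,\ \xi/t+\tilde\xi/\tilde t)$ is feasible for $v+d$. So $W(v+d)\le W(v)/t+W(d)/\tilde t$. Choosing $t=\sqrt\beta$, we obtain for every relaxed splitting
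$$
W(T_\theta v+d)\le\sqrt\beta\,W(v)+K|d|_1 .\tag{10}
$$
Now (4), (8) and (10) prove (i). ∎

The converse needs two lemmas. The first produces large errors that small inputs can sustain.

**Lemma IV.6.** Let $\kappa\ge1$ and $\varepsilon\in(0,1)$. There are a finitely supported $v\ge0$, $v\ne0$, and a relaxed splitting $\theta$ with
$$
|(v-H_\theta v)_+|_1\le3\varepsilon|v|_1 .
$$
Under either alternative in Theorem IV.4(ii), $\theta$ can be chosen to be a splitting.

*Proof.* Choose $n$ with $(1-\varepsilon)^{-n}\ge2/\varepsilon$. We have $\|\Phi^n\|\ge1$, and each entry of $\Phi^n$ depends on finitely many variables. By truncation, some finitely supported $z^0\ge0$, $z^0\ne0$, satisfies $|\Phi^n(z^0)|_m\ge|z^0|_m/2$. Put
$$
z=\max_{0\le k\le n}(1-\varepsilon)^{-k}\Phi^k(z^0),
$$
and rescale so that $|z|_m=1$. Then $|z^0|_m\le\varepsilon$.

Divide the finite support of $z$ into $J_0$, where $z_i=z_i^0$, and the remainder $J_1$. By monotonicity, $\Phi(z)_i\ge(1-\varepsilon)z_i>0$ on $J_1$. If $B=\infty$, then $m=1$ and $r=A$, so $v=z$ and $\theta\equiv1$ have the required properties.

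Let $B<\infty$. For $i\in J_1$ define a probability vector $(P_{ij})_j$ on the support of $z$ as follows. If $r<\infty$, let $P_{ij}=(g_{ij}z_j/\Phi(z)_i)^r$. If $r=\infty$, take the point mass at a maximizer of $g_{ij}z_j$. In both cases
$$
\big|(g_{ij}z_jP_{ij}^{1/B})_j\big|_A=\Phi(z)_i .\tag{11}
$$
All other rows of $P$ are zero.

Let $\pi=z^m$ if $m<\infty$. If $m=\infty$, let $\pi$ be the point mass at a maximizer of $z$. Then $\pi$ is a probability vector and $z\cdot\pi^{1/B}=1$. The row vector $\omega=\sum_{k\ge0}(1-\varepsilon)^k\pi P^k$ satisfies
$$
\omega_j=\pi_j+(1-\varepsilon)\sum_i\omega_iP_{ij}.\tag{12}
$$
Summing over $j$ gives $\sum_{j\in J_0}\omega_j\le1$. Set
$$
v=z\,\omega^{1/B},\qquad\theta_{ij}=\big((1-\varepsilon)\omega_iP_{ij}/\omega_j\big)^{1/B},
$$
with $\theta_{ij}=0$ if $\omega_j=0$. By (12), $\theta$ is a relaxed splitting and $|v|_1\ge1$. By (11), for $i\in J_1$,
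$$
(H_\theta v)_i=\big((1-\varepsilon)\omega_i\big)^{1/B}\Phi(z)_i\ge(1-2\varepsilon)v_i .
$$
Hölder's inequality gives $\sum_{i\in J_0}v_i\le|z^0|_m\le\varepsilon$. This proves the estimate.

The last assertion needs proof only for $c<p$. Then $m=\infty$, and $\pi$ is a point mass at some $i_0$. It suffices to arrange that each $j$ has at most one $i$ with $\omega_iP_{ij}>0$.

If walks are unique, this is automatic: two such indices would give two walks from $j$ to $i_0$.

If $a\ge p$, then $r=\infty$ and $P$ is deterministic. If the orbit of $i_0$ under $P$ reaches $J_0$, it has no repetition and we are done. Otherwise it enters a cycle in $J_1$, and we move $\pi$ to a point of that cycle. The new $\omega$ is supported on the cycle, so the column property holds. The new $v$ is nonzero and supported in $J_1$, so the estimate also holds. ∎

The second lemma shows that actual networks attain equality in (4).

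**Lemma IV.7.** Let $\theta(k)$, $k\ge0$, be splittings. There is a pair $\Sigma,\hat\Sigma$, with continuous local maps and two modes per subsystem, that satisfies Assumption IV.1 and has the following properties.

(a) Let $\sup_i\alpha_i<\infty$. Suppose that $v(k+1)=T_{\theta(k)}v(k)+d(k)$ has an unbounded solution in $\ell^1_+$ for some bounded sequence $d(k)\in\ell^1_+$. Then the pair has no simulation functions.

(b) If $\sum_i\mu_iV_{i,s_i}$ are simulation functions with rate $\lambda$, then $\mu\cdot T_{\theta(k)}v\le(1-\lambda)\,\mu\cdot v$ for all $k$ and all $v\in\ell^1_+$.

*Proof.* All channels and local external inputs are scalar. Both networks have local states $x_i=(\chi_i,\zeta_i,t_i)\in\mathbb R\times\mathbb R^{I_i}\times\mathbb R$, where $t_i$ serves as a clock. We use the seminorm $\langle x_i\rangle=(|\chi_i|^p+|\zeta_i|_a^p)^{1/p}$ and the norm $\langle x_i\rangle+|t_i|$. The dynamics are
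$$
\begin{aligned}
\chi_i^+&=(1-\lambda_i)^{1/p}\langle x_i\rangle,&\zeta_i^+&=\rho_i^{1/p}w_i,&t_i^+&=|u_i|^{q/p},\\
\hat\chi_i^+&=\big((1-\lambda_i)\langle\hat x_i\rangle^p+\rho_{\rm ext}|\hat u_i|^q\big)^{1/p},&\hat\zeta_i^+&=\rho_i^{1/p}\hat w_i,&\hat t_i^+&=2|\hat t_i| .
\end{aligned}
$$

The set of admissible columns of a splitting is path-connected. So there is a continuous map $t\mapsto(\Theta_{li}(t))_{l\in\bar I_i}$ from $\mathbb R$ into that set with $\Theta_{li}(2^{k-i})=\theta_{li}(k)$ for all $k\ge0$. Both networks use the same output maps:

- in mode 1, $y_{ii}=0$ and $y_{il}=(\Theta_{li}(t_i)/\alpha_i)^{1/p}\langle x_i\rangle$ for $l\in\bar I_i$;
- in mode 2, $y_{ii}=\alpha_i^{-1/p}\langle x_i\rangle$ and $y_{il}=0$ for $l\in\bar I_i$.

By (6), both networks are well defined on $\ell^p$. Put
$$
V_{i,s_i}=\max\big\{\langle x_i-\hat x_i\rangle^p,\ \alpha_i|h_{i,s_i}(x_i)-h_{i,s_i}(\hat x_i)|^p\big\}.
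$$
Then (1) holds, and $V_{i,s_i}\le(\langle x_i\rangle+\langle\hat x_i\rangle)^p$ is summable. If $t_i=\hat t_i$, the first term attains the maximum.

The input $u_i=|2\hat t_i|^{p/q}$ belongs to $U$ and makes $t_i^+=\hat t_i^+$. The reverse triangle inequality gives
$$
|\chi_i^+-\hat\chi_i^+|^p\le(1-\lambda_i)\langle x_i-\hat x_i\rangle^p+\rho_{\rm ext}|\hat u_i|^q .
$$
Adding $|\zeta_i^+-\hat\zeta_i^+|_a^p=\rho_i|w_i-\hat w_i|^p$ proves (2).

Say that a pair of states has *type* $(k,v)$ if $\langle x_i\rangle=0$, $\langle\hat x_i\rangle^p=v_i$ and $\hat t_i=2^{k-i}$ for all $i$. Such states exist for every $v\in\ell^1_+$, and they satisfy $V_{i,s_i}=v_i$. Let all modes be 1, and let $\rho_{\rm ext}|\hat u_i|^q=d_i$. Then *every* input $u$ leads to type $(k+1,T_{\theta(k)}v+d)$. Taking $d=0$ proves (b).

For (a), fix an initial pair of type $(0,v(0))$. Use mode 1 before time $k\ge1$ and mode 2 at time $k$. Whatever the concrete input, $|y(k)-\hat y(k)|_p^p=\sum_iv_i(k)/\alpha_i$. This is unbounded in $k$, so Proposition III.2 excludes simulation functions. ∎

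*Proof of (ii).* Sufficiency is (i). Let $\kappa\ge1$. For each $n$, Lemma IV.6 and rescaling give a splitting $\theta$ and a vector $v$ with $|v|_1=n$ such that $d=(v-H_\theta v)_+$ satisfies $|d|_1\le1$. In particular, $v\le T_\theta v+d$.

Apply $\theta$ and the input $d+v/n$ for $n$ steps, from any nonnegative state. By induction, the state after $k\le n$ steps is at least $(k/n)v$. Concatenating these phases for $n=1,2,\dots$ gives an unbounded solution with inputs of norm at most 2. Lemma IV.7(a) applies. ∎

*Proof of (iii).* Let $H^*_\theta\ge H_\theta$ be the map defined with $\min\{A,1\}$ in place of $A$.

Suppose that $\kappa_*<1$. Let $\mathcal C$ be the set of finitely supported nonnegative pairs $(v,y)$ with $y\le H^*_\theta v$ for some relaxed splitting. In the variables $t_{ij}=\theta_{ij}v_j$, the constraints are
$$
|(t_{ij})_i|_B\le v_j,\qquad y_i\le|(g_{ij}t_{ij})_j|_{\min\{A,1\}}.
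$$
By sub- and superadditivity, $\mathcal C$ is a convex cone.

For $(v,y)\in\mathcal C$ we have $v\le(I-\Lambda)v+\Lambda H^*_\theta v+(v-y)_+$. Apply (8) and (10) with $\min\{a,p\}$ in place of $a$. This gives a constant $L\ge1$ with $|v|_1\le L|(v-y)_+|_1$ on $\mathcal C$.

On finitely supported real sequences, define
$$
Q(e)=\inf_{(v,y)\in\mathcal C}\big\{L|(e+v-y)_+|_1-|v|_1\big\}.
$$
Then $|Q(e)|\le L|e|_1$, and $Q$ is sublinear. The Hahn–Banach theorem gives a linear functional $\nu\le Q$. It satisfies $\nu_i\le L$, and $\nu\cdot(y-v)\le-|v|_1$ on $\mathcal C$. Taking $(v,y)=(\mathbf 1_i,0)$ gives $\nu_i\ge1$.

By monotone convergence, $\nu\cdot H_\theta v\le\nu\cdot v-|v|_1$ on all of $\ell^1_+$. The weights $\mu_i=\nu_i/\lambda_i\in[1,L/\underline\lambda]$ therefore satisfy
$$
\mu\cdot T_\theta v\le\mu\cdot v-|v|_1\le(1-\underline\lambda/L)\,\mu\cdot v .
$$
Together with (4), this shows that the weighted sums are simulation functions.

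Conversely, let $\mu$ be weights as in (iii), and put $\nu_i=\lambda_i\mu_i$. Apply Lemma IV.7(b) to a sequence of splittings that is dense in the product topology. By continuity, and since $\mu\ge\nu$, there is $\lambda\in(0,1)$ with
$$
\nu\cdot H_\theta v\le(1-\lambda)\,\nu\cdot v\tag{13}
$$
for all splittings and all finitely supported $v\ge0$.

Inequality (13) also holds for $H_\theta^*$, because $H^*_\theta v=\sum_jH_\theta(v_j\mathbf 1_j)$ when $a>p$. It extends to relaxed splittings as well. To see this for $c<p$, fix $i$ and use the vector $(\theta_{ij}v_j)_{j\in I_i}$ with the splitting that sends everything to $i$. This gives
$$
\nu_i(H^*_\theta v)_i\le(1-\lambda)\sum_j\nu_j\theta_{ij}v_j ,
$$
and we sum over $i$.

Consequently $(\sup_i\nu_i)\,|(v-H_\theta^*v)_+|_1\ge\lambda(\inf_i\nu_i)\,|v|_1$ for all relaxed splittings. Lemma IV.6, applied with $\min\{a,p\}$ in place of $a$, now rules out $\kappa_*\ge1$. ∎

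### B. Abstractions for linear systems

The matrix inequalities of [1] for linear subsystems yield (1) and (2) with $a=c=p=q=2$ and $\alpha_i=1$. The following corollary applies to those abstractions without changing the local design.

**Corollary IV.8.** Let $a=c=p$, let Assumptions IV.1 and IV.2 hold, and let $\sup_{i,j}g_{ij}<\infty$. Then
$$
\kappa=\lim_n\Big(\sup_{\text{walks }i_0,\dots,i_n}\ \prod_{k=1}^ng_{i_ki_{k-1}}\Big)^{1/n}.
$$
Suppose that $\kappa<\vartheta<1$. Let $z_i$ be the supremum of $\vartheta^{-n}\prod_{k=1}^ng_{i_ki_{k-1}}$ over all walks of length $n\ge0$ that end at $i$. Then $\sum_iV_{i,s_i}/(\lambda_iz_i)$ are simulation functions with rate $\underline\lambda(1-\vartheta)$.

*Proof.* Here $r=m=\infty$ and $B=1$. The formula follows by applying $\Phi^n$ to the all-ones vector. We have $1\le z_i\le C$ and $\Phi(z)\le\vartheta z$. Use (9) with $\xi=v/z$, and then (4). ∎

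No bound on the degrees is needed.

### C. The range $\max\{a,c\}<p$

For a finite network, the exponent $m$ does not affect $\kappa$. If $r<\infty$, then $\kappa^r$ is the Perron root of the matrix $(g_{ij}^r)$. If $r=\infty$, then $\kappa<1$ means that every cycle has gain product below one. For rational data this can be tested in polynomial time with max-times matrix powers. In particular, composability is decidable in polynomial time when $a=c\ge p$.

The next theorem shows that, unless P = NP, no polynomial-time test exists for the remaining exponents.

**Theorem IV.9.** Fix rational $a,c,p\ge1$ with $\max\{a,c\}<p$, and fix $q$. Deciding composability of rational data on a finite graph is coNP-hard.

*Proof.* We reduce from graph 3-colorability, which is NP-complete [14].

*Step 1: two inequalities.* Here $A<1$. For $t\in\mathbb R^n_+$ put $\varphi(t)=n^{1-1/A}|t|_A$. Then $\varphi(t)\le|t|_1$, with equality for constant vectors. There is an integer $L\ge1$, depending only on the exponents, such that
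$$
\sum_j\Big|t_j-\frac{|t|_1}n\Big|\le L\sqrt{|t|_1\big(|t|_1-\varphi(t)\big)},\tag{14}
$$
$$
\xi-\max_jt_j\le L(\xi-|t|_1)\qquad\text{if }t\in\mathbb R_+^3\text{ and }|t|_{c/p}\le\xi .\tag{15}
$$

For (14) we use the refined Young inequality [15], valid for $x,y\ge0$:
$$
x^Ay^{1-A}\le Ax+(1-A)y-A_0(\sqrt x-\sqrt y)^2,\qquad A_0=\min\{A,1-A\}.
$$
If $|t|_1=1$, this inequality and the Cauchy–Schwarz inequality give
$$
\varphi(t)\le\varphi(t)^A\le1-A_0\sum_j\big(\sqrt{t_j}-n^{-1/2}\big)^2\le1-\frac{A_0}4\Big(\sum_j\Big|t_j-\frac1n\Big|\Big)^2 .
$$

For (15), order the entries so that $t_1\ge t_2\ge t_3$. Superadditivity gives $|t|_{c/p}\ge|t|_1+(2^{p/c}-2)t_2$. Since $|t|_1-t_1\le2t_2$, the claim follows.

*Step 2: the data.* Take a graph with at least one edge. A *receiver* is a pair $(o,k)$, where $o$ is a vertex or an edge and $k\in\mathbb Z_3$. Form the following *triples* of receivers:

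- $\{(o,k),(o',k),(oo',k)\}$ for each edge $oo'$ and each $k$;
- $\{(o,0),(o,1),(o,2)\}$ for each vertex or edge $o$.

Repeat triples of the second kind until every receiver lies in exactly $D$ triples, where $D$ is one more than the maximum degree. With $N$ triples and $M$ receivers, we have $3N=DM$.

A *transversal* is a set of receivers that meets each triple exactly once. A transversal defines a proper coloring. Conversely, a proper coloring gives a transversal if each edge is assigned the color missing at its ends. The three cyclic shifts of the colors then partition the receivers into three transversals.

The network has a hub $0$, a node for each triple, and a node for each receiver. The hub feeds every triple, each triple feeds its three receivers, and every receiver feeds the hub. Put
$$
\delta=(40LN)^{-2},\qquad n_0=3N,\qquad\varepsilon=\frac{\delta}{64n_0},\qquad\varepsilon'=\frac{\delta\varepsilon}4 .
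$$
Let $\alpha_i=\rho_{\rm ext}=1$. Let $\lambda_i=\varepsilon'$ at the triples and $\lambda_i=\varepsilon$ elsewhere. Let $\rho_i=\lambda_i$ except at the hub, where $\rho_0=\varepsilon\gamma(DM)^{1-1/A}$. Here $\gamma\in[1+\delta/4,1+\delta/2]$ is chosen so that $\rho_0$ is rational. Such data can be computed in polynomial time.

Write $\xi_e=v_e$ for triples and $\eta_j=D^{1-1/A}v_j$ for receivers. In these coordinates $T_\theta$ reads
$$
\begin{aligned}
\xi_e^+&=(1-\varepsilon')\xi_e+\varepsilon'\theta_{e0}v_0,\\
\eta_j^+&=(1-\varepsilon)\eta_j+\varepsilon F_j(\theta,\xi),\qquad F_j(\theta,\xi):=\varphi\big((\theta_{je}\xi_e)_{e\ni j}\big),\\
v_0^+&=(1-\varepsilon)v_0+\varepsilon\gamma\,\varphi\big((\theta_{0j}\eta_j)_j\big).
\end{aligned}
$$

*Step 3: a colorable graph gives data that are not composable.* Use the following schedule of period $n_0$. The hub sends its whole output to the triples in turn. The three transversals are used in turn, each triple sending its whole output to its member of the current one. All $\theta_{0j}$ equal 1.

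Put $\zeta=1+\delta/16$, so that $\zeta^3\le\gamma$. Let $v^*$ be the state with $v_0=\zeta$, $\xi_e=1/N$ and $\eta_j=1/(\zeta M)$. Substitution gives
$$
\sum_{k<n_0}H_{\theta(k)}v^*\ge n_0\zeta v^* .
$$
The solution from $v^*$ with zero input satisfies $v(k)\ge(1-\varepsilon n_0)v^*$ for $k\le n_0$. Hence
$$
v_i(n_0)\ge\big[1-\lambda_in_0+\lambda_in_0(1-\varepsilon n_0)^2\zeta\big]v_i^* .
$$
Every bracket exceeds one, because $(1-\delta/64)^2(1+\delta/16)>1$. By monotonicity and homogeneity the solution is unbounded, and Lemma IV.7(a) applies.

*Step 4: without a transversal there is a uniform loss.* Let $\mathcal Y(\xi)$ be the set of $\eta\ge0$ dominated by a convex combination of vectors $F(\theta,\xi)$, where $\theta$ ranges over splittings. These sets are convex, and they are increasing and positively homogeneous in $\xi$. We claim that, if there is no transversal,
$$
\varphi(\eta)\le(1-\delta)|\xi|_1\qquad\text{for all }\eta\in\mathcal Y(\xi).\tag{16}
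$$

Suppose that this fails, and normalize $|\xi|_1=1$. Write the convex combination as an expectation $\mathbb E$ over $\theta$. Put $t_{je}=\theta_{je}\xi_e$ and $\bar t_j=D^{-1}\sum_{e\ni j}t_{je}$. Since $F_j\le D\bar t_j$,
$$
1-\delta<\mathbb E\sum_jF_j\le\mathbb E\sum_jD\bar t_j\le1,\qquad1-\delta<\varphi(D\,\mathbb E\bar t).
$$
By (14), $\sum_j|D\,\mathbb E\bar t_j-1/M|\le2L\sqrt\delta$. Define
$$
R=\sum_j\sum_{e\ni j}|t_{je}-\bar t_j|+\sum_e\big(\xi_e-\max_{j\in e}t_{je}\big).
$$
By (14), the Cauchy–Schwarz inequality and (15), $\mathbb ER\le L\sqrt\delta+L\delta\le2L\sqrt\delta$.

For each triple, $|\xi_e-\sum_{j\in e}\bar t_j|\le R$. Taking expectations and using $3/(DM)=1/N$ gives
$$
|\xi_e-1/N|\le4L\sqrt\delta=0.1/N .
$$
Fix an outcome with $R\le0.1/N$. In each triple, the largest $t_{je}$ is then at least $0.8/N$, and the other two are at most $0.1/N$. The corresponding $\bar t_j$ are at least $0.7/N$ and at most $0.2/N$, respectively. So $\{j:\bar t_j>0.5/N\}$ is a transversal. This contradiction proves (16).

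*Step 5: a graph that is not colorable gives composable data.* Put $C_0=(1-\delta/4)^{-1}$. Then
$$
(1-\varepsilon)C_0+\varepsilon=C_0(1-\varepsilon'),\qquad\gamma C_0(1-\delta)<1 .
$$
Choose $C_1>1$ with $C_1\gamma C_0(1-\delta)<1$, and define
$$
\widetilde W(v)=\inf\big\{\max\{C_1v_0,|\xi'|_1\}:\ \xi'\ge\xi,\ \eta\in C_0\mathcal Y(\xi')\big\}.
$$
This function is monotone and positively homogeneous. It lies between two positive multiples of $|v|_1$. Indeed, $|\eta|_1\le|\xi'|_1$ on $\mathcal Y(\xi')$, and $\mathcal Y(1,\dots,1)$ contains a strictly positive vector.

Let $\xi'$ be feasible for $v$, and put $\xi''_e=(1-\varepsilon')\xi'_e+\varepsilon'\theta_{e0}v_0\ge\xi_e^+$. By convexity,
$$
\eta^+\in\big((1-\varepsilon)C_0+\varepsilon\big)\mathcal Y(\xi')=C_0\mathcal Y\big((1-\varepsilon')\xi'\big)\subset C_0\mathcal Y(\xi'').
$$
So $\xi''$ is feasible for $T_\theta v$. Using (16), we also have
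$$
|\xi''|_1\le(1-\varepsilon')|\xi'|_1+\varepsilon'v_0,\qquad v_0^+\le(1-\varepsilon)v_0+\varepsilon\gamma C_0(1-\delta)|\xi'|_1 .
$$
By the choice of $C_1$, there is $\beta_0\in(0,1)$, independent of $v$ and $\theta$, with $\widetilde W(T_\theta v)\le\beta_0\widetilde W(v)$.

Finally, let $\xi'$ and $\tilde\xi$ be feasible for $v$ and $d$, and let $t\in(0,1)$. By convexity, $\xi'/t+\tilde\xi/(1-t)$ is feasible for $v+d$. Hence $\widetilde W(v+d)\le\widetilde W(v)/t+\widetilde W(d)/(1-t)$. With $t=\sqrt{\beta_0}$ this gives an inequality of the form (10) for all splittings. By (4), the data are composable. ∎

## V. Example

Place subsystems on $\mathbb Z^2$, with links in both directions between nearest neighbors. Each has states $\xi_i,\zeta_i\in\mathbb R^4$ and dynamics
$$
\xi_i^+=\tfrac12\xi_i+\tfrac\gamma2O_{i,s_i}w_i+\zeta_i+u_i,\qquad\zeta_i^+=\tfrac12\zeta_i+\xi_i .
$$
Here $\gamma>0$, and the $O_{i,s_i}$ are arbitrary orthogonal matrices that model switched routing. The four coordinates of $\xi_i$ are sent to the four neighbors, and $y_{ii}=\xi_i$. The abstraction omits $\zeta_i$, and the interface is $u_i=\hat u_i-\zeta_i$.

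Take Euclidean norms, $p=q\in[1,2]$, and $V_i=|\xi_i-\hat\xi_i|^p$. By convexity, Assumption IV.1 holds with $\alpha_i=2^{-p/2}$, $\lambda_i=1/2$ and $\rho_i=\gamma^p/2$. Every gain equals $g=(\sqrt2\gamma)^p$.

Here $r=\infty$ and $1/m=1-p/2$. Walks of length $n$ from a given site end at exactly $(n+1)^2$ sites, so $\|\Phi^n\|=g^n(n+1)^{2/m}$. The operator $\Phi_*$ counts all $4^n$ walks, so $\|\Phi_*^n\|=g^n4^{n/m}$. Therefore
$$
\kappa=g,\qquad\kappa_*=4^{1-p/2}g,\qquad\operatorname{spr}(\Psi)=16g .
$$
The resulting strict upper bounds on $\sqrt2\gamma$ are as follows.

| | Condition of [1] | Weighted sums, Theorem IV.4(iii) | Construction (3) |
|---|---|---|---|
| $p=2$ | $1/4$ | $1$ | $1$ |
| $p=1$ | $1/16$ | $1/2$ | $1$ |

By Theorem IV.4(ii), no argument that uses only these local data can improve the last column.

## VI. Conclusions

Tracking how an output error is divided among channels gives a weaker small-gain condition under the local hypotheses of [1]. Under the stated uniformity and boundedness assumptions, this condition is exact when $\max\{a,c\}\ge p$. The corresponding condition for weighted sums is exact for all exponents. When $\max\{a,c\}<p$, the condition $\kappa<1$ remains sufficient and is exact on graphs with unique walks. For general graphs in that range we give no exact formula, and we have shown that the finite decision problem is coNP-hard.
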